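# The Containment of Defectors on Grids with Random Asynchronous Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Prisoner's Dilemma process of Duffy and Janssen, the vertices of a graph take turns, in random order, copying their most successful neighbour. A cooperator earns $1$ from each cooperating neighbour and a defector earns $T>1$. We ask for which $T$ a finite non-empty set of defectors in a field of cooperators stays in a bounded region, leaving aside the finitely many values of $T$ that allow ties. The answer is not a threshold. On $\mathbb Z^2$ the defectors almost surely stay bounded if $1<T<\frac43$ or $\frac32<T<2$, and otherwise their number almost surely grows at least linearly. On $\mathbb Z^d$, $d\ge2$, a single defector is contained with positive probability exactly when $T$ lies in one of $d$ disjoint intervals. On the $n\times n$ toroidal grid with initial defector density $n^{-2}\ll q\ll n^{-1}$, raising $T$ from $\frac75$ to $\frac53$ asymptotically almost surely increases the long-run density of cooperators.

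## 1. Introduction

When the members of a network imitate their successful neighbours, the spread of a behaviour depends on its pay-off and on the shapes of the groups that adopt it. A change in pay-off alters those shapes, so its overall effect can be hard to predict. Here we show that, in a simple model, rewarding selfish behaviour more generously can stop it from spreading.

The model is built on the Prisoner's Dilemma. Each vertex of a graph either *cooperates* or *defects*, and plays this strategy against all of its neighbours. Against a cooperator, a cooperator earns $1$ and a defector earns the *cheating advantage* $T>1$. Nobody earns anything against a defector. Vertices then copy the highest earner in their closed neighbourhood.

Nowak and May [7] introduced this model on grids with simultaneous updating, and found that a single defector can grow into an intricate pattern. Brewster and Nowak [1] have recently proved that, on the eight-neighbour grid with suitable pay-offs, the front of this pattern is a fractal. For the four-neighbour grid, Schweitzer, Behera and Mühlenbein [8] compare local scores to divide the pay-offs into five regimes, which they explore by simulating simultaneous updates. The values $\frac43$, $\frac32$ and $2$ that appear below come from their comparisons. Jiménez et al. [5] follow a single defector for a different pay-off matrix.

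The order of updates also matters. In the simulations of Huberman and Glance [4], asynchronous updating lets one defector take over the population, while Nowak, Bonhoeffer and May [6] find that cooperation survives it for a range of pay-offs. The survey of Szabó and Fáth [9, §6.6] describes how, under a related stochastic rule, rare defectors behave like branching and coalescing random walks.

Duffy and Janssen [3] proposed an asynchronous scheme that is open to proof: in each round, the vertices that wish to change are updated in a uniformly random order. Their theorems on the square grid concern $1<T<\frac43$. In that range they show that a finite cluster of defectors cannot leave a slightly larger rectangle [3, Corollary 4]. They also show that very rare defectors on the toroidal grid merely double in number [3, Theorem 19].

In this paper we ask for which cheating advantages defectors remain confined. Under simultaneous updating, a single defector in the plane escapes for every $T>\frac43$. Under the scheme of [3] it escapes for $\frac43<T<\frac32$, is almost surely contained for $\frac32<T<2$, and escapes again for $T>2$. Values of $T$ that allow ties are excluded throughout. We know of no earlier proof of such a return of containment.

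In Section 3 we show that on $\mathbb Z^d$ a single defector can be contained in exactly $d$ separate intervals of $T$ (Theorem 6). We then settle the planar case for all finite initial sets (Theorem 15). In Section 4 we deduce that, when defectors are initially rare, the density of cooperators on the toroidal grid is not a decreasing function of $T$.

## 2. Preliminaries

Throughout, $G$ is either the nearest-neighbour grid $\mathbb Z^d$ with $d\geq2$, or the $n\times n$ toroidal grid with $n\ge8$, in which case $d=2$. We write $N[\cdot]$ for closed neighbourhoods and $|x|$ for the graph distance from a vertex $x$ to the origin.

A *configuration* makes each vertex a cooperator or a defector. Let $c(v)$ be the number of cooperator neighbours of $v$. The *score* of $v$ is $c(v)$ if $v$ is a cooperator and $Tc(v)$ if $v$ is a defector. We always assume that $T>1$ is *admissible*, meaning that
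$$T\neq i/j\quad\text{for all integers }1\le j<i\le 2d.$$
Then the vertices of highest score in $N[v]$ share a strategy. We call $v$ *weak* if this strategy differs from its own, and *strong* otherwise.

The *PD process* of [3] runs in rounds. Let $D_t$ and $W_t$ be the sets of defectors and of weak vertices at time $t$. Round $t$ leads from time $t$ to time $t+1$. In it, the elements of $W_t$ take turns in a uniformly random order, and each changes strategy if it is weak when its turn comes. Scores are recomputed after every change. On $\mathbb Z^d$ we assume that $D_0$ is finite.

Thus a vertex changes at most once in a round, and only if it is weak both at the start of the round and at its turn. In particular $D_{t+1}\subseteq N[D_t]$. Whether a vertex is weak depends only on the strategies within distance $2$ of it.

Let $\mathcal F_t$ denote the history up to time $t$. At any moment, let $A$ be the set of vertices that are or have been defectors. A vertex outside $A$ is *fresh*. We put $A_\infty=\bigcup_tD_t$, and say that the defectors are *contained* if $A_\infty$ is finite.

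Let $k=k(T)$ be the least integer with $T(2d-k)<2d$, so that $1\le k\le 2d$. A defector is *dominant* if it has fewer than $k$ defector neighbours, or equivalently if its score exceeds $2d$. A cooperator is *full* if its score equals $2d$.

**Lemma 1.**

1. *A cooperator with a dominant neighbour is weak. A defector that is dominant, or has a dominant neighbour, is strong.*
2. *A weak cooperator with a full neighbour has a dominant neighbour.*
3. *If $v$ is dominant at time $t$, then the first of its cooperator neighbours in the order of round $t$ defects, and $v$ is a non-dominant defector at time $t+1$.*

*Proof.* A dominant vertex outscores every cooperator, and a full vertex outscores every non-dominant defector. This gives (1) and (2).

For (3), note that $W_t$ contains every cooperator neighbour of $v$ and no defector in $N[v]$. So the number of defector neighbours of $v$ does not fall during the round. As long as this number is below $k$, each cooperator neighbour defects at its turn. ∎

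To see why a larger $T$ may hinder the defectors, start from a straight path of five defectors in $\mathbb Z^2$. For $T=\frac75$ the two ends score $\frac{21}5>4$, and each converts one neighbour. The three inner vertices score $\frac{14}5<3$, so the middle one becomes a cooperator. After one round there are two paths, with four dominant ends.

For $T=\frac53$ the ends advance in the same way, but the inner vertices score $\frac{10}3$. This is enough to resist the adjacent cooperators and too little to convert them. The path does not split, and it still has only two ends.

This stalemate occurs when a defector's score lies between $2d-1$ and $2d$. Accordingly, we define the *windows*
$$I_j=\left(\frac{2d-1}{2d-j},\ \frac{2d}{2d-j}\right),\qquad 1\le j\le d.$$
The right end of $I_j$ is strictly less than the left end of $I_{j+1}$, and $k(T)=j$ for $T\in I_j$. For $d=2$ the windows are $(1,\frac43)$ and $(\frac32,2)$. For $d=3$ they are $(1,\frac65)$, $(\frac54,\frac32)$ and $(\frac53,2)$.

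## 3. Evolution of Defectors in Infinite Grids

Statements in this section that do not specify $\mathbb Z^d$ or $\mathbb Z^2$ also hold on the toroidal grid. We use them there in Section 4.

### 3.1. Outside the Windows

Let $L_h$ be the *layer* of vertices with last coordinate $h$. A *slab* is a union of two consecutive layers. A set is *occupied* if it contains a defector. We write $v^-$ for the vertex directly below $v$.

**Lemma 2.** *If $k\ge2$, then an occupied slab remains occupied forever.*

*Proof.* A weak defector is not dominant, so it has at least two defector neighbours. A vertex of a slab has only one neighbour outside the slab. ∎

The next lemma shows that an extreme layer of defectors advances, whatever lies behind it.

**Lemma 3.** *There is a constant $\eta=\eta(d)\in(0,\frac1{2d}]$ with the following property. Let $T<2$ lie in no window. If at time $t$ the layer $L=L_h$ is occupied and the slab $\Sigma=L_{h+1}\cup L_{h+2}$ is not, then, given $\mathcal F_t$, the slab $\Sigma$ is occupied at time $t+4$ with probability at least $\eta$.*

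*Proof.* Since $T<2$, we have $k\le d$. Since $T\notin I_k$, we have $T(2d-k)<2d-1$. Hence $k\geq2$, and every non-dominant defector scores less than $2d-1$.

While $\Sigma$ is unoccupied, the vertex above a cooperator of $L$ is full, and the vertex above a defector of $L$ scores $2d-1$. Therefore:

- (a) a cooperator in $L$ is weak if and only if it has a dominant neighbour;
- (b) a defector $v\in L$ is strong if and only if $N[v]$ contains a dominant vertex.

Call the process *ready* at an integer time if $\Sigma$ is occupied or $L$ contains a dominant vertex. By Lemmas 1 and 2, $\Sigma$ is then occupied one round later with probability at least $\frac1{2d}$.

Fix a defector $v_0\in L$ at time $t$, and let $B_r$ be the ball of radius $r$ about it. Let $b$ be the size of a ball of radius $9$ in $\mathbb Z^d$. We show that the process is ready at one of the times $t,\dots,t+3$ with probability at least $(b!)^{-3}$. The lemma follows with $\eta=(b!)^{-3}/(2d)$.

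Suppose that $0\le i\le2$ and that we have chosen a vertex $v_i\in L\cap B_i$ that is a defector at time $t+i$. Call round $t+i$ *orderly* if its order, restricted to $B_9$, begins with the following three groups of elements of $W_{t+i}$:

- (i) first, the cooperators in $B_7\setminus L$;
- (ii) next, the cooperators in $L\cap B_5$;
- (iii) next, the defectors in $L\cap B_3$, with $v_i$ last if it is among them.

This has conditional probability at least $1/b!$. Changes outside $B_9$ do not affect these turns. Consider an orderly round such that the process is ready neither at its start nor at its end. By Lemma 2, $\Sigma$ is unoccupied throughout the round.

*Claim 1: no cooperator in $L\cap B_5$ defects.* Suppose that $u$ is the first to do so. By (a), $u^-$ was dominant at the start of the round. Its other $2d-1\ge k$ neighbours lie in $B_7\setminus L$, so, as in Lemma 1(3), it has ceased to be dominant by the end of group (i). Before the turn of $u$, the only changes in $B_9$ are defections outside $L$, so no neighbour of $u$ in $L$ has become dominant. By (a), $u$ is strong at its turn, a contradiction.

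*Claim 2: no vertex of $L\cap B_4$ is dominant at any moment up to the end of group (iii).* By Claim 1, such a vertex could become dominant only during group (iii). None of its cooperator neighbours would then have a turn to come. It would remain dominant to the end of the round, and the process would be ready.

Now consider the moment at which all members of the three groups other than $v_i$ have had their turns. By Claim 2, $v_i$ has at least two defector neighbours. At least one of them lies in $L$; call it $v_{i+1}$. Since $v_{i+1}\in L\cap B_{i+1}\subseteq L\cap B_3$, it has no turn to come, and so it is a defector at time $t+i+1$.

Suppose finally that all three rounds are orderly and that the process is not ready at any of the four times. By Claim 1, $w=v_3$ is a defector throughout the three rounds. So in each round $w$ is strong either at the start or at its turn. By (b) and Claim 2, $w^-$ is dominant at that moment.

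Up to that moment, no neighbour of $w^-$ has become a cooperator in the round. Hence $w^-$ either began the round dominant, or began it as a cooperator and defected. In both cases it ends the round as a defector. Thus $w^-$ is a defector at times $t+1$ and $t+2$, and must be dominant at both. This contradicts Lemma 1(3). ∎

**Proposition 4.** *Let $T$ lie in no window, and let $D_0\subset\mathbb Z^d$ be finite and non-empty. Then $\mathbb E|D_t|\ge\eta t/8$ for all $t$, and almost surely $\liminf_{t\to\infty}|D_t|/t\ge\eta/8$.*

*Proof.* Let $h_t$ be the index of the highest occupied layer. Since $k\ge2$, Lemma 2 shows that $h_t$ never decreases.

Moreover $\Pr(h_{t+4}>h_t\mid\mathcal F_t)\ge\eta$. For $T<2$ this is Lemma 3. For $T>2$ we have $k>d$. The lexicographically largest defector of the highest layer has at most $d$ defector neighbours, so it is dominant and Lemma 1(3) applies.

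Hence the increments $h_{4i+4}-h_{4i}$ stochastically dominate independent Bernoulli variables of mean $\eta$. Every layer from $h_0$ to $h_t$ has been occupied by time $t$. Grouping these layers into disjoint slabs and using Lemma 2 gives $|D_t|\ge(h_t-h_0+1)/2$. Both conclusions follow, the second by the strong law of large numbers. ∎

### 3.2. Inside the Windows

**Proposition 5.** *Let $T\in I_k$, where $1\le k\le d$, and let $D_0=\{0\}\subset\mathbb Z^d$. With positive probability, $D_t$ equals the cube $Q=\{0,1\}^k\times\{0\}^{d-k}$ for all $t\ge k$.*

*Proof.* Suppose that all defectors lie in $Q$. Each has at most $k$ defector neighbours, so it scores more than $2d-1$ and is strong. A vertex outside $Q$ that is adjacent to $Q$ has exactly one neighbour in $Q$, and it has a full neighbour on the opposite side. So it is weak only if its neighbour in $Q$ is dominant. In particular, no vertex is weak when the set of defectors is $Q$.

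Now let $t<k$ and $D_t=\{x\in Q:|x|\le t\}$. Each $x\in Q$ with $|x|=t+1$ has a neighbour in $D_t$, and that neighbour is dominant as long as $x$ cooperates. With positive probability these vertices $x$ come first in the order, and then they all defect.

After this, no vertex of $D_t$ is dominant. The remaining elements of $W_t$ lie outside $Q$ and are adjacent to $D_t$, so they do not change. Thus $D_{t+1}=\{x\in Q:|x|\le t+1\}$, and the result follows by induction. ∎

Propositions 4 and 5 together give our first main result.

**Theorem 6.** *Let $d\ge2$ and let $T$ be admissible. A single defector in $\mathbb Z^d$ is contained with positive probability if and only if*
$$T\in\bigcup_{j=1}^d\left(\frac{2d-1}{2d-j},\ \frac{2d}{2d-j}\right).$$
*For all other admissible $T$, every finite non-empty set of defectors almost surely grows at least linearly in size.*

All windows but the first depend on asynchrony. Suppose instead that all weak vertices change at once, that $D_0=\{0\}$, and that $T>\frac{2d}{2d-1}$. By induction, $(t,0,\dots,0)$ is a defector at time $t$: it has at most one defector neighbour, so it is dominant and converts the next vertex. Containment is then impossible.

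We next ask whether containment is certain. In the first window it is. The argument is essentially that of [3, Propositions 1 and 2].

**Proposition 7.** *If $T\in I_1$, then $|A_\infty|\le4d|D_0|$.*

*Proof.* The dominant vertices are the *isolated* defectors, those with no defector neighbour. A new defector is never isolated. A defector with exactly one defector neighbour scores more than $2d-1$, which makes that neighbour strong. So no isolated defector is ever created.

A defection enlarges $N[A]$ only if the defecting vertex has a neighbour outside $N[A]$, and such a neighbour is full. By Lemma 1(2), this defection ends the isolation of some defector. So it happens at most $|D_0|$ times, and adds at most $2d-1$ vertices each time. Initially $|N[A]|\le(2d+1)|D_0|$. ∎

In high dimensions, most windows allow both outcomes. We show this with the standard second-moment argument for oriented percolation, as in Cox and Durrett [2].

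**Proposition 8.** *If $18\sqrt d\le k\le d$ and $T\in I_k$, then a single defector in $\mathbb Z^d$ is contained with probability strictly between $0$ and $1$.*

*Proof.* Place the defector at the origin. Order $W_t$ by increasing values of independent labels $U_{x,t}$, uniform on $[0,1]$. Put $U_x=U_{x,|x|-1}$ for $x\ne0$, and let $U_0$ be one more independent label. Let $s=\lfloor k/4\rfloor$ and $\theta=k/(8d)$. The hypothesis gives $k\ge324$, so $s\ge81$ and $s\ge k/5$.

Write $e_1,\dots,e_d$ for the coordinate vectors. Call $v\in\mathbb Z_{\ge0}^s\times\{0\}^{d-s}$ *open* if $U_v\le\theta$ and fewer than $k/2$ of the vertices $x=v\pm e_i$ with $i>s$ have $U_x\le\theta$. These events are independent. By Markov's inequality, their common probability $\rho$ satisfies $\rho\ge\theta/2>20/k$.

Suppose that $v$ and $w=v+e_i$ are open, where $i\le s$, and that $v\in D_{|v|}$. At time $|v|$, every vertex at distance $|v|+1$ from the origin is a cooperator. Until the turn of $w$, the vertex $v$ therefore has fewer than $2s+k/2\le k$ defector neighbours. So $w\in D_{|v|+1}$. It now suffices to show that, with positive probability, there is an infinite path of open vertices from the origin with steps in $\{e_1,\dots,e_s\}$.

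Let $S$ and $S'$ be independent random walks from the origin with these steps, chosen uniformly. Let $\mu$ be the probability that $S_j=S'_j$ for some $j\ge1$. The numbers $m_j=\max_x\Pr(S_j=x)$ are non-increasing, with $m_1=1/s$ and $m_2=2/s^2$. Stirling's formula gives
$$m_{is}=\frac{(is)!}{(i!)^s s^{is}}\le 3\sqrt{is}\,(2\pi i)^{-s/2}.$$
Hence
$$\mu\le\sum_{j\ge1}m_j\le m_1+sm_2+s\sum_{i\ge1}m_{is}<\frac4s\le\frac{20}k<\rho.$$

The number $J$ of times $j\ge0$ with $S_j=S'_j$ satisfies $\Pr(J>i)=\mu^i$, so $\mathbb E\rho^{-J}<\infty$. If $P_\ell$ counts the open paths with $\ell$ steps, then
$$\Pr(P_\ell>0)\ge\frac{(\mathbb EP_\ell)^2}{\mathbb EP_\ell^2}\ge\frac1{\mathbb E\rho^{-J}}.$$
Letting $\ell\to\infty$ gives the infinite path with positive probability. Proposition 5 completes the proof. ∎

### 3.3. The Second Window in the Plane

Until Theorem 15, let $d=2$ and $\frac32<T<2$. The scores satisfy
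$$1<T<2<3<2T<4<3T,$$
and the dominant vertices are the defectors with $c\ge3$.

No deterministic bound is possible here, since a path of defectors can extend in a straight line for any number of rounds. We will see that each advancing end soon runs into its own trail. The difficulty is that new ends can appear in narrow gaps between defectors. We show that each new end, together with all the growth it leads, lowers a potential function on average.

**Lemma 9.**

1. *If $x$ is a weak defector, then $c(x)=1$, its cooperator neighbour has $c\ge2$, and its defector neighbours have $c\le1$.*
2. *A weak cooperator with $c\ge2$ has a defector neighbour with $c\ge2$.*
3. *If a cooperator has $c\le1$, then none of its neighbours becomes a cooperator while it remains one. Every cooperator that is not fresh has $c\le1$.*
4. *A vertex becomes dominant only by defecting when it is fresh and has $c=3$.*

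*Proof.* A cooperator adjacent to a defector scores at most $3<2T$, and that defector scores at least $T>1$. This gives (1). Part (2) holds because $T<2$.

Part (3) follows from (1), since a vertex that becomes a cooperator does so with $c=1$. Also by (1), the value of $c$ at a defector is never raised above $2$. A defecting vertex has $c\le3$, and if $c=3$ it is fresh by (3). This gives (4). ∎

By Lemmas 1(3) and 9(4), there is no isolated defector from time $1$ onwards. In Lemmas 10–13 we assume that there is none at time $0$ either.

Every dominant vertex $z$ then has $c(z)=3$. We call it a *tip*, its defector neighbour its *stem*, and its three cooperator neighbours its *exits*. Nothing changes in $N[z]$ until some exit defects. That exit is the *successor* of $z$, and afterwards $z$ is never a tip again.

A tip is *mature* if it is a tip at the start of some round. Its successor then defects in that round and, given the history, is uniform among the exits. Otherwise the tip is *short-lived*: its successor defects in the round in which the tip appeared.

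**Lemma 10.** *If a tip with stem $a$ appears in round $t$, then $a\in D_t$, and no vertex of $N[a]$ becomes a cooperator in round $t$. In particular, the successor of a short-lived tip is not a tip.*

*Proof.* The new tip $z$ defects with $c(z)=3$, so $c(z)\ge2$ at time $t$ by Lemma 9(3). As $z\in W_t$, it then has a defector neighbour $a'$ with $c(a')\ge2$. By Lemma 9(1), no defector in $N[a']$ lies in $W_t$. So $a'$ remains a defector, and $a'=a$.

If the successor of a short-lived tip were a tip, its stem would have been a cooperator at the start of the round. ∎

A tip is *initial* if it is present at time $0$. It is *spontaneous* if it appears later and is not the successor of another tip. Each initial or spontaneous tip $z_0$ starts a *chain* $z_0,z_1,\dots$, in which $z_{i+1}$ is the successor of $z_i$. The chain ends at the first successor that is not a tip. Every tip belongs to exactly one chain.

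**Lemma 11.** *If $z$ is a tip at time $t$, then, given $\mathcal F_t$, the expected number of vertices after $z$ in its chain is at most $\frac{15}2$.*

*Proof.* Let $a$ be the stem of $z$ and $z'$ its successor. With probability $\frac23$, the step $z'-z$ is perpendicular to $z-a$. If in this case $z'$ is a tip, call it *bent*.

A bent tip $z'$ has an exit $w=z'+a-z$ adjacent to $a$, and $a\in D_{t+1}$ by Lemma 10. Suppose that $z'$ is mature. With probability at least $\frac14$, the vertex $w$ precedes the other two exits in round $t+1$, and also precedes $a$ if $a\in W_{t+1}$. Then $w$ defects with two defector neighbours, and the chain ends. Note that $w$ is one of the two perpendicular exits of $z'$.

Truncate the number of subsequent vertices at $\ell$. We show by induction on $\ell$ that its conditional expectation is at most $\frac{15}2$ for a mature tip, and at most $6$ for a mature bent tip. A short-lived tip is followed by just one vertex. So the inductive step consists of the identities
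$$1+\tfrac13\cdot\tfrac{15}2+\tfrac23\cdot6=\tfrac{15}2,\qquad 1+\tfrac13\cdot\tfrac{15}2+\left(\tfrac23-\tfrac14\right)\cdot6=6.$$
Now let $\ell\to\infty$. ∎

Our potential plays the part of the perimeter in the familiar argument for bootstrap percolation. For a unit square $R$ of the grid, put
$$\phi(R)=\begin{cases}0&\text{if at most one corner of }R\text{ is in }A,\\ \frac12&\text{if exactly two corners are in }A\text{ and they are adjacent},\\ 1&\text{otherwise},\end{cases}$$
and let
$$\Phi=|N[A]|-\sum_R\phi(R).$$
If $\phi(R)>0$, then the lower left corner of $R$ lies in $N[A]$. Hence $\Phi\ge0$ always, and initially $\Phi\le5|D_0|$.

Only defections alter $\Phi$. The *cost* of a defection is the change it causes in $\Phi$. When $u$ defects, let $f(u)$ be its number of neighbours outside $N[A]$. Here, and in the next lemma, $A$ is taken just before the defection.

**Lemma 12.** *Suppose that $u$ defects.*

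1. *The cost is at most $\max\{f(u)-1,0\}\le2$. It is $0$ if $u$ is not fresh.*
2. *If two opposite neighbours of $u$ are in $A$, then the cost is at most $0$.*
3. *If $u$ is fresh, has a fresh neighbour, and has $f(u)=0$, then the cost is at most $-1$. It is at most $-2$ if, in addition, some unit square at $u$ meets $A$ in exactly the corner opposite $u$.*
4. *If $f(u)>0$, then $u$ is adjacent to a tip just before it defects, and was adjacent to a tip at the start of the round.*
5. *If $u$ is the successor of a short-lived tip, then the cost is at most $1$.*

*Proof.* If $u$ is not fresh, then $A$ does not change and $f(u)=0$. So let $u$ be fresh. It has a neighbour in $A$, and $|N[A]|$ grows by $f(u)\le3$.

Each unit square $R$ at $u$ contains two neighbours of $u$. If exactly one is in $A$, then $\phi(R)$ grows by $\frac12$. If neither is in $A$ but the opposite corner is, then $\phi(R)$ grows by $1$. Otherwise $\phi(R)$ is unchanged.

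If $u$ has a fresh neighbour, at least two squares are of the first kind. If it has none, then $f(u)=0$. This proves (1) and (3). In (2), either $u$ has at least three neighbours in $A$ and $f(u)\le1$, or all four squares are of the first kind and $f(u)\le2$.

A vertex outside $N[A]$ has always been full, so (4) follows from Lemma 1(2). In (5), if $f(u)>0$, then by (4) the vertex $u$ is adjacent both to a mature tip and to the short-lived one. Thus $f(u)\le2$. ∎

Define the *charge* of a successor to be the larger of its cost and $0$. The *weight* $Z$ of a chain is the sum of the charges of $z_1,z_2,\dots$, plus the cost of $z_0$ if $z_0$ is spontaneous.

By Lemma 1(2), a spontaneous tip has no full neighbour just before it appears, so $f=0$ for its defection. Call it *idle* if none of its exits is then fresh. Its chain ends with its successor, and $Z\le0$. A short-lived spontaneous tip that is not idle has $Z\le-1+1=0$, by Lemmas 10 and 12. The remaining spontaneous tips, those that are mature and not idle, are called *active*.

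**Lemma 13.** *If $u$ is an active tip at time $t$, then its chain satisfies $\mathbb E(Z\mid\mathcal F_t)\le-\frac1{18}$.*

*Proof.* Choose coordinates so that $u=(0,0)$ and its stem is $(0,-1)$. The tip appeared in round $t-1$. Just before it did so, no exit $w$ was full, so we may fix a neighbour $x_w\neq u$ of $w$ that was then a defector.

Let $Y_w$ be the expected total charge of the vertices after $u$, given $\mathcal F_t$ and given that $w$ is the successor. If $w$ was not fresh when $u$ appeared, then $Y_w=0$. Otherwise we distinguish three cases, writing $x=x_w$.

*Case 1: $x=2w$.* The charge of $w$ is $0$ by Lemma 12(2). Suppose that $w$ becomes a tip. Then $x$ is a cooperator that is not fresh. By Lemma 9(3), all neighbours of $x$ are defectors for as long as $w$ is a tip.

If the successor of $w$ is $x$, then it has charge $0$ and ends the chain. Otherwise it is $w+e$ for a unit vector $e$ perpendicular to $w$. This vertex has the two defector neighbours $w$ and $x+e$, so it ends the chain. Its neighbour $u+e$ is also in $N[A]$, so $f(w+e)\le1$ and its charge is $0$. Hence $Y_w=0$.

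*Case 2: $x=(\pm1,1)$.* The vertex $x$ is adjacent to two exits of $u$. By Lemma 9(1), it stays a defector while $u$ is a tip. So $w$ defects with two defector neighbours and ends the chain. Hence $Y_w\le1$.

*Case 3: $x=(\pm1,-1)$.* By symmetry, let $w=(1,0)$ and $x=(1,-1)$. Since $x$ is adjacent to the stem of $u$, Lemma 10 gives $x\in D_t$. If $x\notin W_t$, then $Y_w\le1$ as in Case 2.

Suppose that $x\in W_t$. Then $c(x)=1$ at time $t$, so $(2,-1)\in A$. The neighbours $u$, $x$ and $(2,0)$ of $w$ all lie in $N[A]$, so the charge of $w$ is $0$. The chain continues only if $x$ becomes a cooperator before $w$ defects. Given that $w$ is the first of the three exits, $x$ precedes $w$ with probability $\frac14$.

If $w$ does become a tip then, as in Case 1, $(2,-1)$ is a defector for as long as $w$ is a tip. There are three possible successors of $w$.

- The vertex $x$ has charge $0$ and ends the chain.
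- The vertex $(2,0)$ has two defector neighbours. It has charge at most $1$ and ends the chain.
- The vertex $(1,1)$ has the neighbours $w$ and $(0,1)$ in $N[A]$, so it has charge at most $1$. By Lemmas 10, 11 and 12(1), the vertices after it have expected total charge at most $15$.

So the expected charge after $w$ is at most $(0+1+16)/3$ if $w$ is mature. It is at most $1$ if $w$ is short-lived. Hence $Y_w\le\frac14\cdot\frac{17}3=\frac{17}{12}$.

Thus $Y_w\le\frac{17}{12}$ for every exit. The cost of $u$ is at most $-1$ by Lemma 12(3). If some exit was not fresh or falls under Case 1, then
$$\mathbb E(Z\mid\mathcal F_t)\le-1+\tfrac23\cdot\tfrac{17}{12}=-\tfrac1{18}.$$
Otherwise all three exits were fresh, and the exit $(0,1)$ falls under Case 2. Lemma 12(3) then shows that the cost of $u$ is at most $-2$, and $\mathbb E(Z\mid\mathcal F_t)\le-2+\frac{17}{12}<-\frac1{18}$. ∎

**Proposition 14.** *There is an absolute constant $K$ such that $\mathbb E|A_\infty|\le K|D_0|$ whenever $d=2$ and $\frac32<T<2$.*

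*Proof.* Since $|D_1|\le5|D_0|$, we may restart the process at time $1$ and assume that $D_0$ has no isolated defector.

Fix $t$, and let $X_t$ be the number of active tips that appear before time $t$. By Lemma 12(1) and (4), a defection that is not that of a successor has cost at most $0$. Charges are non-negative, so an upper bound remains valid if we include the charges of later successors, or count a charge more than once. At time $t$ we therefore have
$$0\le\Phi\le5|D_0|+\sum Z,$$
where the sum is over all chains that have started by time $t$. The number of these chains is bounded in terms of $t$ and $|D_0|$.

There are at most $|D_0|$ initial tips, and each of their chains has expected weight at most $15$. A chain started by a spontaneous tip that is not active has $Z\le0$. Taking expectations and using Lemma 13, we obtain
$$0\le20|D_0|-\tfrac1{18}\mathbb EX_t.$$
So the expected number of active tips over all time is at most $360|D_0|$. By Lemma 11, the chains started by initial or active tips contain at most $\frac{15}2\cdot361|D_0|$ tips in expectation.

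By Lemma 12(4), a defection enlarges $N[A]$ only if the defecting vertex is a fresh exit of a mature tip. Such a tip lies in one of the chains just counted, because every other chain has a single tip, which is idle or short-lived. Each tip has three exits, and each exit adds at most three vertices to $N[A]$. Thus
$$\mathbb E|A_\infty|\le\left(5+9\cdot\tfrac{15}2\cdot361\right)|D_0|.\qquad∎$$

We take $K\geq8$, so that the same bound covers Proposition 7 when $d=2$. Propositions 4, 7 and 14 now give the complete answer in the plane.

**Theorem 15.** *Let $T>1$ with $T\notin\{\frac43,\frac32,2,3,4\}$, and let $D_0\subset\mathbb Z^2$ be finite and non-empty.*

1. *If $1<T<\frac43$ or $\frac32<T<2$, then the defectors are almost surely contained, and the expected number of vertices that are ever defectors is at most $K|D_0|$.*
2. *If $\frac43<T<\frac32$ or $T>2$, then almost surely $\liminf_{t\to\infty}|D_t|/t>0$.*

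## 4. Growth of Defection in the Toroidal Grid

We now turn to the random initial configurations of [3]. Each vertex of the $n\times n$ toroidal grid is initially a defector with probability $q=q(n)$, independently. Let $r_t=1-|D_t|/n^2$ be the density of cooperators at time $t$.

We write $a\ll b$ if $a/b\to0$ as $n\to\infty$. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to $1$.

**Theorem 16.** *There are absolute constants $K,M,\gamma>0$ such that the following hold on the $n\times n$ toroidal grid, $n\geq8$.*

1. *If $1<T<\frac43$ or $\frac32<T<2$, then $\mathbb E\left[\sup_t(1-r_t)\right]\le Kq$ for every $q$.*
2. *If $\frac43<T<\frac32$ and $q\gg n^{-2}$, then a.a.s. $1-r_t\ge\frac1{2n}$ for all $t\ge Mn$.*
3. *If $\frac43<T<\frac32$ and $n^{-2}\le q\le\frac1{100}$, then $\mathbb E(1-r_t)\ge\gamma\sqrt q$ at time $t=\lfloor q^{-1/2}/10\rfloor$.*

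*Proof.* (1) Condition on $D_0$, and apply Proposition 7 or Proposition 14.

(2) A.a.s. $D_0$ is non-empty. The grid has $n$ slabs, and by Lemma 2 an occupied slab stays occupied. If some slab is unoccupied, then by moving down from it we find an occupied layer lying directly below an unoccupied slab.

By Lemma 3, until all slabs are occupied, each block of four rounds occupies a new slab with conditional probability at least $\eta$. Comparison with a binomial variable shows that a.a.s. all slabs are occupied after $\lceil2n/\eta\rceil$ blocks. Each vertex lies in two slabs, so from then on $|D_t|\ge n/2$.

(3) We have $t\ge1$, $t\ge q^{-1/2}/20$ and $n\ge10t$. Call an initial defector *remote* if there is no other within distance $2t+2$. A ball of this radius has at most $41t^2\le\frac1{2q}$ vertices. So each vertex is a remote defector with probability at least $q/2$.

Let $v$ be remote. Up to time $t$, every defector lies within distance $t$ of $D_0$, so there is none at distance $t+1$ or $t+2$ from $v$. The ball of radius $t+2$ about $v$ is a copy of the corresponding ball in $\mathbb Z^2$, and the weak vertices in it are ordered uniformly in each round.

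Up to time $t$, the process within distance $t$ of $v$ therefore has the law of the process started from a single defector in $\mathbb Z^2$. The balls of radius $t$ about distinct remote defectors are disjoint. By Proposition 4,
$$\mathbb E(1-r_t)\ge\frac q2\cdot\frac{\eta t}8\ge\frac{\eta}{320}\sqrt q.\qquad∎$$

The next corollary concerns the range of $q$ in which Duffy and Janssen show that defectors double in number when $T<\frac43$.

**Corollary 17.** *Let $n^{-2}\ll q\ll n^{-1}$ and $\frac43<T<\frac32<T'<2$. Let $r_t$ and $r'_t$ be the densities of cooperators in the processes with cheating advantages $T$ and $T'$, coupled in any way. Then a.a.s.*
$$\inf_{t\ge0}r'_t>1-\frac1{2n}\ge\sup_{t\ge Mn}r_t.$$

*Proof.* By Theorem 16(1) and Markov's inequality, the first inequality fails with probability at most $2Knq$, which tends to $0$. The second is Theorem 16(2). ∎

A reversal also occurs for fixed $q$. If $0<q<\min\{\frac1{100},(\gamma/K)^2\}$ and $n\ge q^{-1/2}$, then parts (1) and (3) of Theorem 16 show that the expected peak density of defectors is greater for $T$ than for $T'$.

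## 5. Conclusion

Under random asynchronous updating, a small group of defectors on a grid need not do better when cheating pays more. Between the windows, cooperators cut through the group, and each cut can expose new defectors with high scores. Inside a window, a cut never creates a dominant vertex, and a single defector can settle into a stable cube.

For $\frac43<T<\frac32$ we have proved only a linear lower bound on the number of defectors in the plane. It seems plausible that the true order is $t^2$, and that arbitrarily rare defectors come to occupy a fixed fraction of a large toroidal grid. Lemma 3 forces growth only along the coordinate directions, so it does not decide this. For $\frac32<T<2$ we have proved containment, but we make no claim that the process terminates inside the bounded region.

For $d\ge3$, containment of a single defector is certain in the first window, and has probability strictly between $0$ and $1$ in $I_k$ when $k\ge18\sqrt d$. In the window $I_k$, a new defector with one defector neighbour remains dominant until it gains $k-1$ more. This suggests that containment is almost sure for $k=2$ in every dimension, and fails with positive probability for every $k\ge3$. We leave both statements as conjectures.

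## References

[1] D. A. Brewster and M. A. Nowak. Fractals and mirrors in evolutionary kaleidoscopes. arXiv:2612.33813, 2026.

[2] J. T. Cox and R. Durrett. Oriented percolation in dimensions $d\ge4$: bounds and asymptotic formulas. *Math. Proc. Cambridge Philos. Soc.*, 93:151–162, 1983.

[3] C. Duffy and J. Janssen. The spread of cooperative strategies on grids with random asynchronous updating. arXiv:1610.06237, 2016.

[4] B. A. Huberman and N. S. Glance. Evolutionary games and computer simulations. *Proc. Natl. Acad. Sci. USA*, 90:7716–7718, 1993.

[5] R. Jiménez, H. Lugo, J. A. Cuesta and A. Sánchez. Emergence and resilience of cooperation in the spatial Prisoner's Dilemma via a reward mechanism. arXiv:0706.0648, 2007.

[6] M. A. Nowak, S. Bonhoeffer and R. M. May. Spatial games and the maintenance of cooperation. *Proc. Natl. Acad. Sci. USA*, 91:4877–4881, 1994.

[7] M. A. Nowak and R. M. May. Evolutionary games and spatial chaos. *Nature*, 359:826–829, 1992.

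[8] F. Schweitzer, L. Behera and H. Mühlenbein. Evolution of cooperation in a spatial Prisoner's Dilemma. arXiv:cond-mat/0211605, 2002.

[9] G. Szabó and G. Fáth. Evolutionary games on graphs. *Physics Reports*, 446:97–216, 2007.
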